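# Stable limit cycles of stochastic gradient descent without replacement for non-convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a constant learning rate and a fixed data order, stochastic gradient descent without replacement (SGDo) iterates a single random map. We study the stable fixed points of this map for non-convex generalized linear models, when the sample size $N$ is at least a large constant times the dimension $d$. Every stable cycle stays mostly near the equilibria of infinite-data SGD and obeys an inequality of de Almeida–Thouless type. For even losses whose risk decreases with the overlap, and for small learning rates, exactly two stable cycles remain. Both recover the population parameter up to sign, and their basins come within $e^{-cN/d}$ of every point. Perturbations of that size therefore lead SGDo to one of them from every initial value. This holds even in models where gradient flow on the same sample is trapped on almost the whole parameter space.

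**Keywords.** Stochastic gradient descent; single shuffle; limit cycles; non-convex learning; Kac–Rice formula; Lyapunov exponents.

## 1 Introduction

Let $(x_0,y_0),\dots,(x_{N-1},y_{N-1})$ be independent observations from a generalized linear model: $x\sim\mathcal N(0,I_d)$, and given $x$ the label $y$ has law $\pi(\cdot\mid\langle\theta,x\rangle)$. The unknown parameter $\theta$ lies on the unit sphere $S\subset\mathbb R^d$. We fit it with a loss $\ell(\langle w,x\rangle,y)$ by running projected SGD through the sample repeatedly, always in the same order:

$$\chi_{n+1}=\psi_{n\bmod N}(\chi_n),\qquad \psi_n(w)=\frac{w-\eta\,\ell'(\langle w,x_n\rangle,y_n)\,x_n}{|w-\eta\,\ell'(\langle w,x_n\rangle,y_n)\,x_n|},\qquad \eta=\frac hd. \tag{1.1}$$

Primes on $\ell$ denote derivatives in the first argument. The factor $1/d$ compensates for the curvature of a single loss, which is of order $|x_n|^2\approx d$.

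Once the sample is drawn, (1.1) is the deterministic iteration of the *epoch map* $\phi=\psi_{N-1}\circ\dots\circ\psi_0$. A *cycle* is the orbit $\chi_0,\dots,\chi_{N-1}$ of a fixed point of $\phi$. We call it *stable* if all eigenvalues of $D\phi(\chi_0)$ have modulus at most $1$.

For linear regression, Ankirchner and Perko [2] model SGDo by an equation driven by epoched Brownian motion. They solve its epoch-wise recursion, find a limit centered at $\theta$, and anticipate extensions to non-linear models. Without convexity a new issue appears. If the sample is fixed and $h\downarrow0$, then every non-degenerate local minimum of the empirical risk gives rise to a stable cycle. Unlike SGD with replacement, SGDo has no fresh noise with which to leave it. So which cycles can SGDo converge to, and do they say anything about $\theta$?

We show that for fixed $h$ and large $N/d$ the stable cycles obey a selection rule that local minima need not obey (Theorem 2.1). For a class of problems of phase retrieval type this rule removes every spurious stable cycle, and no other spurious attractor withstands perturbations of size $e^{-cN/d}$ (Theorem 2.3). There is no restriction on the number of epochs.

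Most theory for SGDo concerns convex objectives; see [22] for the continuous-time model and [10, 14] for recent results at large learning rates. Non-convex guarantees such as [19] bound the gradient norm when a whole epoch acts as one gradient step, and do not tell good critical points from bad ones. The mean-field limit of multi-pass SGD in [12] covers a bounded number of passes. Evidence that stochasticity helps in phase retrieval is given in [18].

Closest to our work are the descriptions of empirical risk landscapes by uniform convergence [17] and by the Kac–Rice formula [3, 15, 16, 20]. They concern local minima, that is, the limit $h\downarrow0$. We apply the Kac–Rice idea to the epoch map, and our conclusion can hold when the corresponding statement for the empirical risk is false (Section 5).

Several ingredients have precedents. Closing a Markov chain into a loop by reusing its randomness appears in [21]. Isotropic stochastic flows of gradient type are unstable in high dimension [4], and random non-gradient vector fields may have no stable equilibria [5]. In Section 4.3 we combine energy integrals, as used for stochastic flows in [11], with the Doob decomposition of a log-partition function, as used for polymers in [7].

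## 2 Main results

For $m\in[-1,1]$, let $\mathbb P_m$ and $\mathbb E_m$ refer to $s\sim\mathcal N(0,1)$, $y\sim\pi(\cdot\mid s)$ and $u=ms+\sqrt{1-m^2}\,G$, where $G$ is an independent standard Gaussian. This is the law of $(\langle\theta,x\rangle,y,\langle w,x\rangle)$ when $w$ has *overlap* $\langle w,\theta\rangle=m$. The loss and its derivatives are evaluated at $(u,y)$. We assume the following for some $K\ge1$.

**(A1)** $\ell(\cdot,y)\in C^3$, and $|\ell(0,y)|,|\ell'|,|\ell''|,|\ell'''|\le K$.

**(A2)** There is a probability measure $\nu$ with $\pi(\cdot\mid s)\le K\nu$ for all $s$ and $\int\mathbb E|\ell'(G,y)|^{-1/K}\nu(dy)<\infty$. Moreover, $\mathbb P_m(\ell''>0)>0$ for all $m$.

The domination in (A2) is automatic for finitely many labels. Set

$$R(m)=\mathbb E_m\ell,\qquad a(m)=\mathbb E_m(\ell')^2,\qquad b(m)=\mathbb E_m(\ell'')^2 .$$

Gaussian integration by parts gives $R'(m)=\mathbb E_m[s\ell'-m\ell'']$ and

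$$\mathbb E_m[(s-mu)\ell']=(1-m^2)R'(m),\qquad \mathbb E_m[u\ell'-\ell'']=mR'(m). \tag{2.1}$$

With infinite data, and with $d$ steps per unit of time, the overlap approximately solves $\dot m=F(m)$, cf. [6, 23]. A generic infinitesimal perturbation grows at rate $\Lambda(m)$. These continuous functions are

$$F(m)=-h(1-m^2)R'(m)-\tfrac{h^2}2\,m\,a(m),\qquad \Lambda(m)=hmR'(m)+\tfrac{h^2}2\big(b(m)-a(m)\big).$$

A cycle depends on the entire sample, so it has no fresh data at any step. Our first theorem says that $F$ and $\Lambda$ nevertheless govern all stable cycles. Write $m_n=\langle\chi_n,\theta\rangle$.

**Theorem 2.1.** *Assume (A1), (A2) and $0<h\le1/(8K)$. For every $\epsilon>0$ there are $\alpha_0,d_0,c>0$ such that for $d\ge d_0$ and $N\ge\alpha_0d$, with probability at least $1-Ne^{-cd}$, every stable cycle satisfies*

$$\text{(a)}\quad\frac1N\sum_{n<N}F(m_n)^2\le\epsilon,\qquad\qquad\text{(b)}\quad\frac1N\sum_{n<N}\Lambda(m_n)\le\epsilon .$$

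**Corollary 2.2.** *Let $I\subset[-1,1]$ be closed, and suppose that no zero of $F$ in $I$ satisfies*

$$(1-m^2)\,b(m)\le a(m). \tag{2.2}$$

*Then, in the sense of Theorem 2.1, no stable cycle has all its overlaps in $I$.*

*Proof.* We have $(1-m^2)\Lambda+mF=\frac{h^2}2((1-m^2)b-a)$. So $\Lambda>0$ at the zeros of $F$ in $I$, and $\min_I(\Lambda+CF^2)>0$ for large $C$. Now take $\epsilon$ small. □

Inequality (2.2) has the form of the de Almeida–Thouless condition for spin glasses [1]. It does not contain the learning rate.

For even losses, (2.2) always fails at $m=0$, and we can determine all stable cycles. We allow a small fraction of contaminated labels.

**(A3)** $\ell(\cdot,y)$ is even, and $\pi=(1-\tau)\pi_0+\tau\pi_1$ with $0\le\tau\le h^2$. The fixed kernels $\pi_0,\pi_1$ satisfy (A2), and the risk $R_0$ of $\pi_0$ satisfies $R_0'<0$ on $(0,1]$.

Let $B(w,t)$ be the closed geodesic ball in $S$.

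**Theorem 2.3.** *Assume (A1) and (A3). For every small $\delta>0$ there is $h_0>0$ with the following property. For $h\le h_0$ there are $\alpha_0,d_0,c>0$ such that for $d\ge d_0$, $N\ge\alpha_0d$ and $\varepsilon=e^{-cN/d}$, with probability at least $1-Ne^{-cd}$:*

*(a) There are exactly two stable cycles. They start at $w_*$ and $-w_*$, where $w_*\in B(\theta,\delta)$.*

*(b) Every ball of radius $\varepsilon$ contains a point $w$ such that $\phi^j(w)$ converges to $w_*$ or $-w_*$.*

*(c) Suppose that after each epoch the iterate is replaced by a uniformly drawn point of the ball of radius $2\varepsilon$ around it. Then from every initial value, almost surely, the iterates at the ends of the epochs eventually stay within $3\varepsilon$ of $w_*$ or of $-w_*$.*

We comment on the scope of these statements.

The derivative of $\phi$ is invertible by Lemma 3.1 below. For such maps, the initial values whose orbits converge to an unstable fixed point form a null set [13]. So by (a), for almost every initial value, *if SGDo converges to a cycle, then it has recovered $\pm\theta$.*

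Orbits of longer period and chaotic attractors are not excluded, but they cannot be robust. By (b), every non-empty closed set $A$ that contains the $\varepsilon$-neighborhood of $\phi(A)$ contains $w_*$ or $-w_*$.

We give no bound on the waiting time in (c), and a polynomial one should not be expected. Assumption (A3) includes models for which efficient algorithms are believed to need far more than $d$ samples [9].

## 3 Fixed points of the epoch map

Throughout, $d$ is large, $\sigma$ is the uniform probability measure on $S$, and $P_V$ is the orthogonal projection onto $V$. Constants $c,C>0$ do not depend on $d$ or $N$. We write $o(1)$ for terms that tend to $0$ in $L^2$ as $d\to\infty$, uniformly in the starting points and subspaces involved.

For the orbit $\chi_n=\chi_n(w)$ of $w$, put $u_n=\langle\chi_n,x_n\rangle$, $s_n=\langle\theta,x_n\rangle$, $\ell_n'=\ell'(u_n,y_n)$ and $\ell_n''=\ell''(u_n,y_n)$. Derivatives at $w$ are regarded as $d\times d$ matrices that vanish on $w$. Let $\mathcal F_n$ be generated by the first $n$ observations.

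We redefine $\psi_n$ as the identity if $|x_n|^2>2d$. This changes nothing on the event $\Omega_0=\{\max_n|x_n|^2\le2d\}$, which has probability at least $1-Ne^{-cd}$.

We use the following standard consequence of the exponential Markov inequality. If $\xi_n$ is $\mathcal F_{n+1}$-measurable and $\mathbb E[e^{|\xi_n|/C}\mid\mathcal F_n]\le C$, then for each $\epsilon>0$ there is $c>0$ with

$$\mathbb P\Big(\Big|\sum_{n<N'}\big(\xi_n-\mathbb E[\xi_n\mid\mathcal F_n]\big)\Big|>\epsilon N\Big)\le2e^{-cN},\qquad N'\le N. \tag{3.1}$$

### 3.1 A single step

Consider one step $w'=\psi(w)$ from a deterministic point with overlap $m$. Let $r$ be the denominator in (1.1). For $|x|^2\le2d$ we have $r^2=1-2\eta u\ell'+\eta^2(\ell')^2|x|^2$, and hence

$$|d\log r|\le Ch(1+|u|),\qquad -d\log r=hu\ell'-\tfrac{h^2}2(\ell')^2+o(1). \tag{3.2}$$

Here and in the next lemma, $C$ depends only on $K$.

**Lemma 3.1.** *(a) The increment $\Delta(w)=d\langle w'-w,\theta\rangle$ satisfies $|\Delta|\le Ch(1+|s|+|u|)$ and*

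$$\Delta=-h(s-mu)\ell'-\tfrac{h^2}2m(\ell')^2+o(1),\qquad \mathbb E\Delta=F(m)+o(1).$$

*(b) Let $|x|^2\le2d$, $v\perp w$ and $\zeta=\langle x,v\rangle$. Then $D\psi(w)v=r^{-1}(v-\zeta p)$ and $|v-\zeta p|^2=|v|^2+\omega\zeta^2$, where*

$$q=\eta\big(\ell'/r+\ell''\langle x,w'\rangle\big),\qquad p=\eta\ell''x-qw',\qquad \omega=-2\eta\ell''+\eta^2(\ell'')^2|x|^2-q^2 .$$

*Moreover, $|q|\le C\eta(1+|u|)$ and $|p|\le C/\sqrt d$.*

*(c) Let $V\perp w$ be a subspace of dimension $\beta d$. The logarithm of the factor by which $D\psi(w)$ multiplies volumes in $V$ is bounded in modulus by $C(1+|u|)$. Its mean is $\beta\Lambda(m)+O(\beta^2)+o(1)$.*

*Proof.* Part (a) follows from $\langle w',\theta\rangle=(m-\eta\ell's)/r$, (3.2) and (2.1).

For (b), $rD\psi(w)v$ is the projection of $v-\eta\ell''\zeta x$ onto $(w')^\perp$, and $\langle v-\eta\ell''\zeta x,w'\rangle=-q\zeta$. The bounds follow from $\langle x,w'\rangle=(u-\eta\ell'|x|^2)/r$.

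By (b), the logarithm in (c) equals $\frac12\log(1+\omega|P_Vx|^2)-\beta d\log r$. Since $|q|\le\eta K(2+\sqrt{2d})$,

$$-\tfrac34\le-4hK-5h^2K^2\le\omega|P_Vx|^2\le C .$$

Also $\omega|P_Vx|^2=\beta(-2h\ell''+h^2(\ell'')^2)+o(1)$. Expand the logarithm and use (3.2) and (2.1). □

For a block of $n$ steps with input matrix $X=(x_0,\dots,x_{n-1})$, define $v_0=v$, $\zeta_i=\langle x_i,v_i\rangle$, $v_{i+1}=v_i-\zeta_ip_i$ and $\gamma_i=\prod_{j<i}r_j^{-1}$. On $\Omega_0$, part (b) gives

$$D\chi_n(w)v=\gamma_nv_n,\qquad |v_n|^2=|v|^2+\sum_i\omega_i\zeta_i^2,\qquad (I+T)\zeta=X^{\top}v, \tag{3.3}$$

where $T_{ij}=\langle x_i,p_j\rangle1_{j<i}$.

### 3.2 From one pass to stable cycles

Put $n_0=\lceil2K\rceil d$.

**Lemma 3.2.** *For all $w\in S$ and all Borel sets $A\subset S$,*

$$\mathbb E\Big[e^{\sum_{i<n_0}|u_i|};\ \Omega_0,\ \chi_{n_0}(w)\in A\Big]\le e^{Cd}\sigma(A).$$

*Proof.* At the cost of a factor $K^{n_0}$ we may assume that the labels have law $\nu$ and are independent of the inputs. We use the original recursion (1.1) and retain from $\Omega_0$ only that $|u_i|\le\sqrt{2d}$. The pairs $(u_i,y_i)$ are now i.i.d. with law $\mathcal N(0,1)\otimes\nu$. Given these pairs, the orbit is a Markov chain with steps

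$$\chi\mapsto\frac{\chi+\varsigma_ig}{|\chi+\varsigma_ig|},\qquad \varsigma_i=\frac{\eta|\ell_i'|}{1-\eta u_i\ell_i'}\in\big[\tfrac12\eta|\ell_i'|,\,2\eta K\big],$$

where $g$ is standard Gaussian in $\chi^\perp$. At geodesic distance $\varrho<\pi/2$, the density of this step with respect to surface measure is

$$(2\pi\varsigma_i^2)^{-\frac{d-1}2}e^{-\tan^2\varrho/(2\varsigma_i^2)}(1+\tan^2\varrho)^{d/2}\le C(2\pi t_i)^{-\frac{d-1}2}e^{-\varrho^2/(2t_i)},\qquad \frac1{t_i}=\frac1{\varsigma_i^2}-d .$$

We used $1+z\le e^z$, $\tan\varrho\ge\varrho$ and $(1-d\varsigma_i^2)^{-d/2}\le C$.

On a complete manifold with non-negative Ricci curvature, the Brownian transition density is at least the Euclidean Gaussian density evaluated at the geodesic distance [8]. So each step is dominated by $C$ times the heat kernel at time $t_i$. The conditional law of $\chi_{n_0}$ is therefore dominated by $C^{n_0}$ times the heat kernel at time $t=\sum_it_i$.

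With respect to $\sigma$, this kernel is bounded by its trace $\sum_jN_je^{-tj(j+d-2)/2}$, where $\sum_jN_jz^j=(1+z)/(1-z)^{d-1}$. With $z_0=\sqrt{dt}$ we have $tj^2/2\ge z_0j-d/2$. Hence the trace is at most $2e^{d/2}(1+1/z_0)^d$.

By the inequality of arithmetic and geometric means, $z_0\ge c\prod_i|\ell_i'|^{1/n_0}$. The conditional density is thus at most $e^{Cd}\prod_i(K/|\ell_i'|)^{1/(2K)}$. Finally, $\mathbb E[e^{|u|}|\ell'|^{-1/(2K)}]<\infty$ by (A2) and Cauchy–Schwarz. □

For a family of events $(A_w)_{w\in S}$ define the *loop weight*

$$\mathcal L(A_w)=\sup_{w\in S,\ t>0}\frac{\mathbb P\big(A_w,\ \Omega_0,\ \phi(w)\in B(w,t)\big)}{\sigma(B(w,t))}.$$

It is monotone and subadditive. Put $N'=N-n_0$. Conditioning on $\mathcal F_{N'}$ and applying Lemma 3.2, we obtain

$$\mathcal L(A_w)\le e^{Cd}\sup_w\mathbb P(A_w)\ \text{ if }A_w\in\mathcal F_{N'},\qquad \mathcal L\Big(\sum_{N'\le n<N}|u_n|>z\Big)\le e^{Cd-z}. \tag{3.4}$$

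The next statement is an inequality of Kac–Rice type. Stability is what bounds the determinant.

**Proposition 3.3.** *Let $U\subset S$ be a random open set. Then*

$$\mathbb P(\Omega_0,\ U\text{ contains a stable fixed point of }\phi)\le2^d\,\mathcal L(w\in U).$$

*Proof.* Suppose $U$ contains a stable fixed point, with derivative $J$ on its tangent space. Then $|\det(J-I)|\le2^d$. Rescaling normal coordinates at this point by $t$ gives

$$\liminf_{t\downarrow0}\frac{\sigma\{w\in U:\phi(w)\in B(w,t)\}}{\sigma(B(\theta,t))}\ge\frac{\operatorname{vol}\{v:|(J-I)v|<1\}}{\operatorname{vol}\{v:|v|<1\}}\ge2^{-d}.$$

This includes the case of singular $J-I$. Take expectations on $\Omega_0$ and apply Fatou's lemma and Fubini's theorem. □

Thus one-pass estimates that fail with probability $e^{-cN}$ transfer to all stable cycles once $N/d$ is large.

### 3.3 From expansion to instability

A matrix with large singular values need not have large eigenvalues. We rule out such cancellation by rotating two blocks of data.

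Write $\wedge^k$ for the $k$-th exterior power. An *isotropic $k$-frame* in a subspace $E\subset\mathbb R^d$ is a matrix $Z=(Y_1+iY_2)/\sqrt2$, where the $2k$ columns of $Y_1,Y_2\in\mathbb R^{d\times k}$ are orthonormal vectors of $E$. Note that $Z^\top Z=0$. Define

$$\iota_k(G,E)=\max_Z|\det(Z^\top GZ)|.$$

**Lemma 3.4.** *Let $E_1,E_2$ have codimension at most $3$, let $1\le k\le d/4$, and let $M,G_1,G_2\in\mathbb R^{d\times d}$. Let $O_j$ be independent Haar elements of $SO(E_j)$, acting as the identity on $E_j^\perp$. Then $f=\operatorname{tr}\wedge^k(M\,O_2G_2O_2^\top\,O_1G_1O_1^\top)$ satisfies*

$$\mathbb E|f|^{-1/8}\le e^{Cd}\Big(\iota_k(G_1,E_1)\,\iota_k(G_2,E_2)\,\|\wedge^k(P_{E_1}MP_{E_2})\|\Big)^{-1/8}.$$

*Proof.* Let $g(O_1,O_2)$ be any polynomial of degree at most two in the entries of $\wedge^kO_1$ and at most two in those of $\wedge^kO_2$. We first show that

$$\mathbb E|g|^{-1/8}\le e^{Cd}\|g\|_\infty^{-1/8}. \tag{3.5}$$

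By translation invariance we may assume that $|g|$ is maximal at the identity. By Weyl's integration formula, a Haar element of $SO(2n)$ or $SO(2n+1)$ is an independent random conjugate of a product of $n$ plane rotations. With respect to uniform angles, the rotation angles $t_i$ have density $\det(\varphi_j(t_i))^2/n!$, where the $\varphi_j$ are trigonometric functions bounded by $\sqrt2$. By Hadamard's inequality this density is at most $(2e)^n$. So at the cost of $e^{Cd}$ we may take all angles independent and uniform.

The exterior power of a plane rotation has eigenvalues in $\{1,e^{\pm it}\}$. Hence $g$ is a trigonometric polynomial of degree at most two in each angle. Any such polynomial $P$ in one variable satisfies $\int_0^{2\pi}|P|^{-1/8}\le C|P(0)|^{-1/8}$. To see this, split $e^{2it}P$ into at most four linear factors, and use Hölder's inequality and $\int_0^{2\pi}|e^{it}-z|^{-1/2}dt\le C(1+|z|)^{-1/2}$. Integrating out the angles one at a time proves (3.5).

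It remains to bound $\|f\|_\infty$ from below. Let $Z_j$ attain $\iota_k(G_j,E_j)$, and let $z_j$ be the exterior product of its columns. Let $Q_j(t)\in SO(E_j)$ multiply $Z_j$ by $e^{it}$ and $\bar Z_j$ by $e^{-it}$, and fix their orthogonal complement. The coefficient of $e^{-2ikt}$ in $\wedge^k(Q_j(t)G_jQ_j(t)^\top)$ is $\det(Z_j^\top G_jZ_j)\,\bar z_j\bar z_j^\top$. Replace $O_j$ by $O_jQ_j(t_j)$ and extract this coefficient in both variables. We get

$$\|f\|_\infty\ge\iota_k(G_1,E_1)\,\iota_k(G_2,E_2)\,\|g_Mg_I\|_\infty,\qquad g_A=\bar z_1^\top\wedge^k(O_1^\top AO_2)\,\bar z_2 .$$

Since $k<\frac12\dim E_j$, the complexification of $\wedge^kE_j$ is irreducible under $SO(E_j)$. Its dimension is at most $2^d$. Schur orthogonality gives $\|g_A\|_\infty\ge\|g_A\|_{L^2}\ge2^{-d}\|\wedge^k(P_{E_1}AP_{E_2})\|$. For $A=I$ the last norm is $1$. Finally, (3.5) and Cauchy–Schwarz yield

$$\|g_Mg_I\|_\infty^{-1/16}\le\mathbb E|g_Mg_I|^{-1/16}\le e^{Cd}\big(\|g_M\|_\infty\|g_I\|_\infty\big)^{-1/16}.$$

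Combine these bounds and apply (3.5) to $f$. □

By (A2) and continuity, $c_0=\frac14\min_m\mathbb E_m(\ell'')^+$ is positive. Let $n_1=\lfloor d/4\rfloor$. The *score* of a block of $n_1$ consecutive steps is $n_1^{-1}\sum_i((\ell_i'')^+-c_0u_i^2)$. We call the block *good* if its score exceeds $c_0$ and the singular values of its input matrix lie in $[\sqrt d/4,2\sqrt d]$. The second condition does not depend on the orbit and fails with probability at most $e^{-cd}$.

**Lemma 3.5.** *There is $\beta_0\in(0,\frac14)$ such that the following holds on $\Omega_0$. If a good block leads from $w$ to $\tilde w$ and has derivative $G$, then $\iota_k(G,\{\theta,w,\tilde w\}^\perp)\ge e^{-Cd}$ for $k\le\beta_0d$.*

*Proof.* We use (3.3) with $n=n_1$. The score condition gives $\sum u_i^2\le Cd$, so $\gamma_n\ge c$ by (3.2). It also shows that $\mathcal I=\{i:\ell_i''>c_0/2\}$ has at least $c_1d$ elements, for some $c_1>0$. For $i\in\mathcal I$ we have $\omega_i\le-\eta\ell_i''\le-c/d$.

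Since $\|T\|_{HS}^2\le\|X\|^2\sum|p_j|^2\le Cd$, we have $|T\zeta|\le C|\zeta|$ on a subspace of codimension at most $c_1d/2$. Consider those $v\in\operatorname{span}(x_i)\cap\{\theta,w,\tilde w\}^\perp$ for which $\zeta$ lies in this subspace and is supported on $\mathcal I$. They form a space $V$ of dimension at least $c_1d/2-3$. On $V$ we have $\sqrt d\,|v|/4\le|X^\top v|\le C|\zeta|$, and therefore

$$2\langle v,v-v_n\rangle\ge|v|^2-|v_n|^2\ge c|\zeta|^2/d\ge c'|v|^2 .$$

Choose the columns of $Y_1$ in $V$, and those of $Y_2$ orthogonal to $\theta$, $w$ and all $x_i$. On $w^\perp$, the matrix $G/\gamma_n-I$ annihilates $Y_2$ and takes values in the span of $w$ and the $x_i$. Since $Z^\top Z=0$,

$$Z^\top GZ=\tfrac12\gamma_n\,Y_1^\top(G/\gamma_n-I)Y_1 .$$

By the previous display, all singular values of this matrix exceed a positive constant. □

## 4 Proof of the main results

### 4.1 Proof of Theorem 2.1

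We construct three random open sets with loop weight at most $e^{Cd-cN}$. For large $N/d$, Proposition 3.3 shows that on $\Omega_0$ they contain no stable fixed point, except with probability $e^{-c'N}$.

*Step 1.* Let $U_1=\{w:\sum_{n<N}F(m_n)^2>\epsilon N\}$, and let $\Psi$ be an antiderivative of $F$. By Lemma 3.1(a), the variables $d(\Psi(m_{n+1})-\Psi(m_n))$ have conditional mean $F(m_n)^2+o(1)$. Their sum telescopes and is $O(d)$. By (3.1), the event $\sum_{n<N'}F(m_n)^2>\epsilon N/2$ has probability at most $2e^{-cN}$. It contains $\{w\in U_1\}$ when $N/d$ is large, so (3.4) applies. This proves (a).

*Step 2.* The first $N'$ steps contain at least $N/d$ disjoint *windows*, each made of two adjacent blocks of length $n_1$. Let $U_2$ be the set of $w$ for which every window has a block with score below $2c_0$. Each term of the score has conditional mean at least $3c_0$. By (3.1), given the past, a window has such a block with probability at most $e^{-cd}$. Hence $\mathcal L(w\in U_2)\le e^{Cd-cN}$.

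*Step 3.* Choose $\beta\le\beta_0$ so small that the term $O(\beta^2)$ in Lemma 3.1(c) is at most $\beta\epsilon/4$ in modulus. Let $k=\lfloor\beta d\rfloor-3$. Let $U_3$ be the set of $w$ for which the first two blocks are good and

$$\sum_{n<N}\Lambda(m_n)>\epsilon N,\qquad|\operatorname{tr}\wedge^kD\phi(w)|<2^d .$$

Fix $w$. Write $D\phi(w)=MG_2G_1$, where $G_1,G_2$ are the derivatives of the first two blocks. Set

$$E_1=\{\theta,w,\chi_{n_1}\}^\perp,\quad E_2=\{\theta,\chi_{n_1},\chi_{2n_1}\}^\perp,\quad A_w=\big\{\|\wedge^k(P_{E_1}MP_{E_2})\|\ge e^{\beta\epsilon N/4}\big\}.$$

Choose a $(k+3)$-dimensional space $V\subset E_2$ and an orthonormal basis of $\chi_{2n_1}^\perp$, both $\mathcal F_{2n_1}$-measurable. For the steps $2n_1\le n<N'$, apply Lemma 3.1(c) and (3.1) to the successive images of $V$ and of each basis vector. The last $n_0$ steps change each log-volume by at most $Cd+C\sum_{n\ge N'}|u_n|$. By (3.4), outside events of loop weight $e^{Cd-cN}$, the condition $w\in U_3$ implies two things:

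- $M$ multiplies volumes in $V$ by at least $e^{\beta\epsilon N/2}$;
- $\|M\|\le e^{\beta\epsilon N/12}$.

The space $V$ has a $k$-dimensional subspace that $M$ maps into $E_1$. Its volume factor is at least that of $V$ divided by $\|M\|^3$. Thus

$$\mathcal L(\{w\in U_3\}\setminus A_w)\le e^{Cd-cN}.$$

Now rotate the inputs of block $j$ by a conditionally Haar distributed $O_j\in SO(E_j)$, for $j=1,2$, and keep the labels. This preserves the law of the sample. Indeed, the first block $X$ has the same law as $gX$, jointly with its labels, where $g$ is an independent Haar element of the stabilizer of $\theta$ and $w$. The end point of the block is equivariant under $g$. So the rotated version of $gX$ has the law of $gOX$, with $O$ Haar in $SO(E_1(X))$. But $gO$ is again Haar and independent of the block. The second block is treated in the same way, given the first.

The rotations replace $G_j$ by $O_jG_jO_j^\top$. They leave $\chi_{n_1}$, $\chi_{2n_1}$ and $M$ unchanged, and also the event

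$$\mathcal A=\Omega_0\cap A_w\cap\{\text{both blocks are good}\}\cap\{\phi(w)\in B(w,t)\}.$$

Lemmas 3.4 and 3.5 and Markov's inequality give

$$\mathbb P\big(\mathcal A,\ |\operatorname{tr}\wedge^kD\phi(w)|<2^d\big)\le e^{Cd-\beta\epsilon N/32}\,\mathbb P(\mathcal A).$$

By (3.4), $\mathbb P(\mathcal A)\le e^{Cd}\sigma(B(w,t))$. Altogether, $\mathcal L(w\in U_3)\le e^{Cd-cN}$.

*Step 4.* Cyclic shifts of the sample have the same law, so Step 3 applies to all $N$ of them. We may also assume that all blocks satisfy the singular value condition.

Suppose a stable cycle violates (b). By Step 2 it has a window of two good blocks. Start the epoch at this window. We obtain a fixed point of the shifted epoch map with the same overlaps and eigenvalues. By stability, the $k$-th exterior power of its derivative has trace at most $\binom dk<2^d$ in modulus. So it lies in the set $U_3$ of the shifted sample, which Step 3 excludes. □

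### 4.2 Contraction near the population parameter

From now on we assume (A3). Then $\psi_n(-w)=-\psi_n(w)$, the functions $R,a,b$ are even, and $F$ is odd. Put $\lambda=-R_0'(1)/4>0$.

**Lemma 4.1.** *For each small $\delta>0$ there are $L\in\mathbb N$ and $h_0>0$ such that for $h\le h_0$ and $Ld\le n\le2Ld$, with probability at least $1-e^{-cd}$:*

*(a) $\operatorname{dist}(\chi_i(w),w)\le\delta/4$ for all $w\in S$ and $i\le n$;*

*(b) $\|D\chi_n(w)\|\le1-\lambda\eta n$ for all $w\in B(\theta,\delta)$;*

*(c) $\operatorname{dist}(\chi_n(\theta),\theta)\le\lambda\eta n\,\delta/4$.*

*Proof.* Here $C$ is independent of $\delta,L,h$, and $C_L$ may depend on $L$. Let $P=P_{\theta^\perp}$, and let $H$ be the strictly lower triangular part of $X^\top X$. With the stated probability, no step is truncated and

$$\|X\|\le3\sqrt n,\qquad\|H\|\le C_Ld,\qquad\max_{|\mathcal I|\le16\delta n}\|X_{\mathcal I}\|^2\le C\big(d+n\delta\log\tfrac1\delta\big), \tag{4.1}$$

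$$\Big|\frac1n\sum_is_i\ell'(s_i,y_i)-\mathbb E_1[s\ell']\Big|+\Big\|\frac1n\sum_i\ell''(s_i,y_i)Px_ix_i^\top P-\mathbb E_1[\ell'']P\Big\|\le\frac C{\sqrt L}. \tag{4.2}$$

These follow from the usual net arguments and Bernstein's inequality [24], with a union bound over the column sets $\mathcal I$. For $H$, note that for unit vectors $z,z'$ the Hanson–Wright inequality gives $\mathbb P(|z^\top Hz'|>td)\le2e^{-ctd}$ for $t\ge1$.

Unrolling (1.1), we have

$$\chi_i/\gamma_i=w-\eta\sum_{j<i}\ell_j'x_j/\gamma_j,\qquad u_i/\gamma_i=\langle w,x_i\rangle-\eta\sum_{j<i}H_{ij}\ell_j'/\gamma_j .$$

If $\gamma_j\in[\frac12,2]$ for $j\le i$, then $\sum_{j\le i}u_j^2\le C_Ld$, and so $|\log\gamma_{i+1}|\le C_Lh$ by (3.2). For small $h$, induction gives these bounds for all $i$. Consequently $|\chi_i-w|\le C_Lh$, which proves (a). Also, the vector $u=(u_i)$ satisfies $|u-X^\top w|\le C_Lh\sqrt d$.

The matrix $T-\eta H\operatorname{diag}(\ell_j'')$ has squared Hilbert–Schmidt norm at most $\|X\|^2\sum q_j^2\le C_Lh^2$. Hence $\|T\|\le C_Lh$. For $w\in B(\theta,\delta)$, a unit vector $v\perp w$ and small $h$, it follows that

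$$|u-s|\le4\delta\sqrt n,\qquad|\zeta-X^\top Pv|\le4\delta\sqrt n .$$

By (3.3),

$$\log|D\chi_n(w)v|\le\eta\sum_i\big(u_i\ell_i'-\ell_i''\zeta_i^2\big)+C_Lh^2 .$$

In this sum, replace $u_i\ell_i'$ by $s_i\ell'(s_i,y_i)$ and $\zeta_i$ by $\langle x_i,Pv\rangle$. The error is at most $C\delta n$ by Cauchy–Schwarz. Next replace $\ell_i''$ by $\ell''(s_i,y_i)$. At most $16\delta n$ indices have $|u_i-s_i|>\sqrt\delta$, so by (4.1) this error is at most $C(\sqrt\delta+1/L)n$.

By (4.2) and (2.1), the sum therefore equals $n(R'(1)+O(\sqrt\delta+L^{-1/2}))$. It is at most $-2\lambda n$ for small $\delta$, large $L$ and small $h$. This proves (b).

For (c), the orbit of $\theta$ has $m_i\ge0$ by (a), and $F\ge-Ch^2$ on $[0,1]$. Lemma 3.1(a) and (3.1) give $d(1-m_n)\le Ch^2n$ with probability at least $1-e^{-cd}$. Thus $\operatorname{dist}(\chi_n(\theta),\theta)\le Ch\sqrt{n/d}\le C\eta n/\sqrt L$, which suffices for large $L$. □

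### 4.3 Leaving the equator

In this subsection $o(h^2)$ refers to $h\downarrow0$. Since $d$ is taken large after $h$ is fixed, it absorbs the terms $o(1)$. Constants are independent of $h$ until we say otherwise. Let $a_0,b_0,b_1$ be the values of $a(0)$, $b(0)$ and $\mathbb E_0[s^2(\ell'')^2]$ for the kernel $\pi_0$.

Under $\mathbb P_0$, $u$ is independent of $(s,y)$. For almost every $y$ the function $\ell'(\cdot,y)$ is odd, bounded and non-zero, hence centered and not affine. The Gaussian Poincaré inequality is therefore strict:

$$b_0>a_0. \tag{4.3}$$

Expanding in Hermite polynomials of $u$ shows that, for either kernel, $R$ and $a$ are even power series in $m$ with bounded coefficients. So $R_0(m)-R_0(0)\sim-cm^{k_0}$ as $m\to0$, for some even $k_0\ge2$. Put

$$m_-=h^{1/(k_0-3/2)},\qquad m_+=\cos(\delta/4).$$

Then $hm_-^{k_0-1}=h^2\sqrt{m_-}$. On the *band* $|m|\le m_-$ we get, for small $h$,

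$$h|R'|+h|mR''|+|F|=o(h^2),\qquad R''\le Ch^2,\qquad\Lambda=\tfrac{h^2}2(b_0-a_0)+o(h^2)>0. \tag{4.4}$$

Moreover $m_-^{k_0-2}/h\to\infty$, and so

$$F(m)\ge c_\delta hm^{k_0-1}-Ch^2m>0\quad\text{on }[m_-,m_+]. \tag{4.5}$$

We first show that nearby points in the band separate. Let $\kappa=\min(1,b_1/b_0)>0$. Define $Q(v,z)=\langle v,z\rangle-(1-\kappa)\langle v,\theta\rangle\langle z,\theta\rangle$ and $Q(v)=Q(v,v)$.

**Lemma 4.2.** *There are $\rho,c_2>0$ and $\beta\in(0,\frac18]$ such that the following holds for small $h$ and large $d$. For $w\ne\tilde w$, let*

$$\xi=d\log\frac{Q(\psi(w)-\psi(\tilde w))}{Q(w-\tilde w)}.$$

*Then $\mathbb Ee^{\beta|\xi|}\le2$. If both points lie in the band and $|w-\tilde w|\le\rho$, then $\mathbb Ee^{-\beta\xi}\le1-c_2h^2$.*

*Proof.* Let $v=w-\tilde w$, $e=v/|v|$, $\zeta=\langle e,x\rangle$, $\tilde u=\langle\tilde w,x\rangle$ and $W=1+u^2+\tilde u^2+s^2+\zeta^2$. For $|x|^2\le2d$ we have

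$$d(\psi(w)-w)=A_1(u)w-A_2(u)x,\qquad A_1=d(1/r-1),\quad A_2=h\ell'/r .$$

Here $|A_1|+|A_1'|\le Ch(1+|u|)$ and $|A_2'|\le Ch$. Up to $o(1)$, these two functions and their derivatives agree with $hu\ell'-\frac{h^2}2(\ell')^2$ and $h\ell'$. Denote averages over the interval between $\tilde u$ and $u$ by a bar. Then

$$\psi(w)-\psi(\tilde w)=|v|\,(e+\Theta/d),\qquad\Theta=A_1(u)e+\zeta\,\overline{A_1'}\,\tilde w-\zeta\,\overline{A_2'}\,x .$$

So $\xi=d\log(1+\Xi/(dQ(e)))$, where $\Xi=2Q(e,\Theta)+Q(\Theta)/d$ satisfies $|\Xi|\le ChW$. Since $W\le9d$, for small $h$ we obtain

$$|\xi|\le ChW,\qquad\xi=\Xi/Q(e)+o(1).$$

The first claim follows.

Now let both points lie in the band, with overlaps $m,\tilde m$ and $|v|\le\rho$. We have

$$\mathbb E\big[(hu\ell'-\tfrac{h^2}2(\ell')^2)w-h\ell'x\big]=-hR'(m)\theta+\vartheta(m)w,\qquad\vartheta=hmR'-\tfrac{h^2}2a .$$

By (4.4) and $a'(0)=0$, we have $\vartheta=-\frac{h^2}2a_0+o(h^2)$ and $\vartheta'=o(h^2)$ on the band. As $Q(v,\theta)=\kappa(m-\tilde m)$ and $R''\le Ch^2$,

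$$2\,\mathbb EQ(e,\Theta)=-2h\kappa\frac{(R'(m)-R'(\tilde m))(m-\tilde m)}{|v|^2}-h^2a_0Q(e)+o(h^2)\ge-h^2a_0Q(e)-o(h^2).$$

Next, $Q(\Theta)/d=h^2\zeta^2(\overline{\ell''})^2+o(1)$. Let $\hat w$ be the normalized projection of $w$ onto $\theta^\perp$, and let $\hat u=\langle\hat w,x\rangle$. Then $\overline{\ell''}=\ell''(\hat u,y)+O(\rho+m_-)$ in $L^2$. Also $\langle e,\hat w\rangle=O(\rho+m_-)$, because $\langle e,w\rangle=|v|/2$. Decomposing $e$ along $\theta$, $\hat w$ and their complement gives

$$\mathbb E[\zeta^2(\overline{\ell''})^2]=\langle e,\theta\rangle^2b_1+(1-\langle e,\theta\rangle^2)b_0+O(\rho+m_-+\tau)\ge b_0Q(e)-C(\rho+m_-+\tau).$$

By (4.3), $\mathbb E\xi\ge ch^2$ for small $\rho$ and $h$. Hence $\mathbb Ee^{-\beta\xi}\le1-c\beta h^2+C\beta^2h^2$, and we choose $\beta$ small. □

**Proposition 4.3.** *For small $h$ there is $c_3=c_3(h)>0$ such that the following holds for large $d$ and $N/d$, with probability at least $1-e^{-c_3N}$. Every ball of radius $e^{-c_3N/d}$ contains a point $w$ with $|m_n(w)|>m_+$ for some $n<N$.*

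*Proof.* Fix a ball $B$ of radius $t<1$ and let $\mu$ be the uniform probability measure on it. Define

$$\bar m_n=\max_{w\in B}|m_n(w)|,\qquad\mathcal Z_n=\int e^{d\,m_n(w)}\mu(dw),\qquad\mathcal E_n=\iint Q\big(\chi_n(w)-\chi_n(\tilde w)\big)^{-\beta d}\mu(dw)\mu(d\tilde w).$$

Let $\mathcal E_*=(\kappa\rho^2/2)^{-\beta d}$, where we may assume $\rho\le1$. We show that, for a suitable $C_*$, the potential

$$\Phi_n=\log\mathcal Z_n-\log(\mathcal E_n+\mathcal E_*)+C_*d\max(\bar m_n,m_-)$$

has positive drift as long as $\bar m_n\le m_+$. The second term grows while the image of $B$ is concentrated, the first once it has spread out, and the third once it has left the band. Write $\mathbb E^n=\mathbb E[\,\cdot\mid\mathcal F_n]$.

*The energy term.* Suppose $\bar m_n\le m_-$. Lemma 4.2 gives $\mathbb E^n\mathcal E_{n+1}\le(1-c_2h^2)\mathcal E_n+2(\kappa\rho^2)^{-\beta d}$. By Jensen's inequality,

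$$\mathbb E^n\log\frac{\mathcal E_{n+1}+\mathcal E_*}{\mathcal E_n+\mathcal E_*}\le-\tfrac12c_2h^2\,1_{\{\mathcal E_n>\mathcal E_*\}}+o(1). \tag{4.6}$$

*The partition function.* Again let $\bar m_n\le m_-$. Let $\mu_n$ be the image of $\mathcal Z_n^{-1}e^{d\,m_n}\mu$ under $\chi_n$. Then $\mathcal Z_{n+1}/\mathcal Z_n=\int e^\Delta d\mu_n$.

On $[0,1]$, the third derivative of $z\mapsto\log\int e^{z\Delta}d\mu_n$ is bounded by $8\int|\Delta|^3e^{|\Delta|}d\mu_n\int e^{|\Delta|}d\mu_n$. This has conditional mean $O(h^3)$. Taylor's formula, Lemma 3.1(a) and (4.4) give

$$\mathbb E^n\log\frac{\mathcal Z_{n+1}}{\mathcal Z_n}\ge\frac14\iint\mathbb E\big(\Delta(w)-\Delta(\tilde w)\big)^2\mu_n(dw)\mu_n(d\tilde w)-o(h^2).$$

In the band, $\Delta(w)=-hs\,\ell'(\hat u,y)+o(h)$ in $L^2$, with $\hat u$ as above. If $f$ is odd and $G,\tilde G$ are standard Gaussians with correlation $z$, the Hermite expansion gives $\mathbb E(f(G)-f(\tilde G))^2\ge(1-z)\mathbb Ef(G)^2$. Applying this conditionally on $(s,y)$ yields

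$$\mathbb E(\Delta(w)-\Delta(\tilde w))^2\ge ch^2|w-\tilde w|^2-o(h^2).$$

Let $\rho_1^2=\kappa\rho^2/(2e)$, where $e$ is Euler's number. The tilting density is at most $e^{2m_-d}$. So if $\mathcal E_n\le\mathcal E_*$, then

$$\mu_n^{\otimes2}(|w-\tilde w|\le\rho_1)\le e^{4m_-d}\rho_1^{2\beta d}\mathcal E_*=e^{(4m_--\beta)d}\le\tfrac12 .$$

We conclude that

$$\mathbb E^n\log\frac{\mathcal Z_{n+1}}{\mathcal Z_n}\ge ch^2\,1_{\{\mathcal E_n\le\mathcal E_*\}}-o(h^2). \tag{4.7}$$

*The full potential.* Fix a small $h$; from here on constants may depend on it. By (4.6) and (4.7), the first two terms of $\Phi_n$ together have drift at least $c>0$ when $\bar m_n\le m_-$. In every state their increments have bounded conditional exponential moments. Indeed, $e^{|\log\int e^f|}\le\int e^{|f|}$ for any probability measure, and Lemmas 3.1(a) and 4.2 apply.

The third term cannot decrease when $\bar m_n\le m_-$. Otherwise, follow a measurably chosen point attaining $\bar m_n$. The increment is then at least $\pm C_*\Delta$ at that point, with the sign of its overlap. This lower bound has conditional mean $C_*(F(\bar m_n)+o(1))$.

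By (4.5), for large $C_*$ we thus obtain variables $\xi_n\le\Phi_{n+1}-\Phi_n$ that satisfy the hypothesis of (3.1), with $\mathbb E^n\xi_n\ge c_4>0$ whenever $\bar m_n\le m_+$.

Since $\mu(B(w,\varrho))\le(C\varrho/t)^{d-1}$ and $\beta\le\frac18$, we have $\mathcal E_0\le(C/t)^d$. Hence $\Phi_N-\Phi_0\le Cd(1+\log(1/t))$. For $t=\frac12e^{-c_3N/d}$, with $c_3$ small and $N/d$ large, this is less than $c_4N/2$. By (3.1),

$$\mathbb P(\bar m_n\le m_+\text{ for all }n<N)\le2e^{-c_5N},$$

where $c_5$ does not depend on $c_3$. Take a union bound over the balls centered at a $t$-net of $S$. The net has at most $C^de^{c_3N}$ points, and every ball of radius $2t$ contains one of these balls. Choosing $c_3\le c_5/3$ finishes the proof. □

### 4.4 Proof of Theorem 2.3

Divide the epoch into blocks with lengths in $[Ld,2Ld]$ and apply Lemma 4.1 to each. By parts (b) and (c) of that lemma, every block maps $B(\theta,t)$ into itself for $\delta/4\le t\le\delta$. For large $N/d$, the map $\phi$ is $\frac14$-Lipschitz on $B(\theta,\delta)$. So it has a unique fixed point $w_*$ there, which is stable and attracts the whole ball. By symmetry the same holds for $-w_*$.

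Suppose that $|m_n(w)|>m_+$ for some $n<N$. By Lemma 4.1(a), the orbit was in $B(\pm\theta,\delta/2)$ at the start of the block containing $n$. Therefore

$$\phi(w)\in B(\pm\theta,\delta/2). \tag{4.8}$$

By (4.5), all zeros of $F$ in $[-m_+,m_+]$ lie in the band, and by (4.4) they violate (2.2). Corollary 2.2 shows that every stable cycle has some $|m_n|>m_+$. By (4.8) it starts at $\pm w_*$. This proves (a). Part (b) follows from Proposition 4.3 and (4.8).

For (c), let $U$ be the open set of $w$ with $\operatorname{dist}(\phi(w),\{\pm\theta\})<3\delta/4$. It meets every ball of radius $\varepsilon$. So the continuous function $w\mapsto\sigma(U\cap B(w,2\varepsilon))$ is positive, and hence bounded below. The perturbed chain therefore visits $U$ almost surely.

We may assume $2\varepsilon\le\delta/4$. Then the next state lies in one of the balls $B(\pm\theta,\delta)$. The chain remains there, since $\phi(B(\theta,\delta))\subset B(\theta,\delta/2)$. Its distances $z_j$ to the corresponding fixed point satisfy $z_{j+1}\le z_j/4+2\varepsilon$, so $\limsup z_j<3\varepsilon$. □

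## 5 An example

Take labels $y\in\{-1,1\}$ and $\ell(u,y)=-y\cos u$. Assumptions (A1) and (A2) hold with $K=2$ whenever both labels have positive probability for almost every $s$. Here $a=(1-e^{-2})/2$ and $b=(1+e^{-2})/2$ are constant, so (2.2) reads $m^2\ge1-\tanh1$.

*Random labels.* If the labels are independent fair signs, then $F$ vanishes only at $0$. By Corollary 2.2, for each fixed $h\le1/16$ and large $d$ and $N/d$, with high probability there is no stable cycle at all. SGDo then fails to converge to a cycle from almost every initial value, although the empirical risk has minimizers.

*A trap for gradient flow.* Define $\pi_0$ and $\pi_1$ by the conditional means

$$\mathbb E_{\pi_0}[y\mid s]=\tfrac1{14}\big(e^2\cos2s-4e^{1/2}\cos s\big),\qquad\mathbb E_{\pi_1}[y\mid s]=-\cos s .$$

From $\mathbb E_m[\cos(js)\cos u]=e^{-(1+j^2)/2}\cosh(jm)$ we obtain

$$R_0'(m)=-\tfrac27e^{-1/2}\sinh m\,(\cosh m-1),\qquad R_1(m)=e^{-1}\cosh m .$$

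So Theorem 2.3 applies with $\tau=h^2$. On the other hand $R''(0)=\tau/e>0$, and the equator is a set of spurious local minima of the population risk. Choose small $0<t_1<t_2$ with $R(t_2)>\max_{|m|\le t_1}R(m)$.

By symmetrization, contraction and bounded differences, the empirical risk is uniformly within $C\sqrt{d/N}$ of $R(\langle w,\theta\rangle)$, with probability at least $1-e^{-d}$. Hence for large $N/d$, gradient flow on the empirical risk started in $\{|m|\le t_1\}$ never reaches $|m|=t_2$.

This trapped region has a width independent of $N$ and $d$, and it has measure at least $1-2e^{-t_1^2d/2}$. For SGDo on the same sample, the set of points that do not converge to $\pm w_*$ contains no ball of radius $e^{-cN/d}$.

## 6 Conclusion and outlook

We have studied SGDo with a constant learning rate through the fixed points of its epoch map. Up to a factor $e^{Cd}$, a stable cycle is no more likely to behave atypically than a single pass over fresh data. This gives a necessary condition for stability in non-convex generalized linear models. Under (A3) the condition leaves only the two informative cycles, and the reused sample stretches every small ball until part of it reaches their basins.

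We have not proved a converse to Corollary 2.2 for general learning rates. We expect a stable cycle near every attracting zero of $F$ at which (2.2) is strict. Our threshold $\alpha_0$ is also not explicit. Since $\Lambda(0)$ is of order $h^2$, the spurious cycles should disappear when $h^2N/d$ is of order one. Finally, it is open whether Theorem 2.3(c) holds for almost every initial value without any perturbation.
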